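# SUFFICIENTNESS POSTULATES THAT IGNORE ONLY THE LARGEST OBSERVATION

Claude

*Autonomous unpublished manuscript*

We weaken Walker and Muliere's sufficientness postulate for an exchangeable sequence, asking only that the predictive law below the $k_n$th order statistic ignore the position of the largest of $n$ observations. Among priors on $\{1,2,\dots\}$ under which every cell has positive mass, this characterizes the neutral to the right priors if and only if $\sum_{n:k_n\ge k}1/n=\infty$ for every $k$. No nondegenerate prior on positive densities meets the requirement for all large $n$, even with $k_n=1$. For such priors, under a moment condition, we give a sharp lower bound on the effect of the largest observation at each sample size.

*AMS subject classifications.* Primary 62C10; secondary 60G09, 62G30.

*Key words and phrases.* Exchangeability, neutral to the right process, order statistics, prediction.

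## 1. Introduction

Consider an exchangeable sequence $X_1,X_2,\dots$ with values in $(0,\infty)$. By de Finetti's theorem its terms are iid given a random distribution $F$, whose law $\mu$ is the prior. Write $S(t)=1-F(t)$, let $X_{(1)}\le\dots\le X_{(n)}$ be the first $n$ observations in order, and put

$$\hat S_n(t)=P(X_{n+1}>t\mid X_1,\dots,X_n)=E[S(t)\mid X_1,\dots,X_n].$$

A sufficientness postulate declares some feature of the data irrelevant to a prediction, and so restricts $\mu$.

EXAMPLE 1. Johnson postulated that the predictive probability of a cell depends only on its own count and the sample size. With at least three cells, and apart from degenerate cases, this forces a Dirichlet prior [Zabell (1982)].

For ordered cells, a one-sided postulate leads to a larger class.

DEFINITION 1 [Doksum (1974)]. A prior is *neutral to the right* if, whenever $t_1<\dots<t_m$, the variables $S(t_1),\dots,S(t_m)$ are jointly distributed as the partial products of $m$ independent variables in $[0,1]$.

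THEOREM 1 [Walker and Muliere (1999)]. *An exchangeable sequence on $\{1,2,\dots\}$ has a neutral to the right prior if and only if, for every $j$, $P(X_{n+1}=j\mid X_1,\dots,X_n)$ depends only on the counts in cells $1,\dots,j$ and the number of observations above $j$.*

Under this postulate $\hat S_n(t)$ ignores the position of every observation above $t$, for all $n$ and $t$. In their Remark 1, Walker and Muliere question whether so much indifference is reasonable. Our aim is to find out how much of it is needed. We keep the indifference for a single observation, the one farthest above $t$. For $1\le k\le n-1$, consider the following condition.

**C$(n,k)$.** For each $t$, on the event $\{t<X_{(k)}\}$, $\hat S_n(t)$ is a.s. a function of $X_{(1)},\dots,X_{(n-1)}$.

Condition C$(n,0)$ is empty. The weakest nonempty condition, C$(n,1)$, says that predictions below the sample minimum do not depend on the sample maximum. We compare these conditions with one that implies them all.

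**N.** For all $n$ and $t$, $\hat S_n(t)$ is a.s. a function of the order statistics not exceeding $t$ and of the first one, if any, that exceeds $t$.

Our main result (Theorem 3) concerns a sequence $0\le k_n\le n-1$. Call a prior on $\{1,2,\dots\}$ *positive* if $F\{j\}>0$ a.s. for every $j$. The conditions C$(n,k_n)$, $n\ge2$, characterize neutrality to the right among positive priors if and only if

$$\sum_{n:\,k_n\ge k}\frac1n=\infty\qquad\text{for every }k\ge1.\tag{1}$$

Condition (1) is also exactly what is needed for them to imply N for all purely atomic $F$, with fixed or random atoms. When (1) fails we construct a counterexample.

If $F$ has a density, less is needed. Condition C$(n,1)$ for all large $n$ implies N, and it makes the hazard rate nonrandom wherever it is positive (Theorem 4). For positive densities with enough moments, Theorem 5 bounds from below the factor by which the largest observation can change the predictive hazard below the smallest. Example 3 shows that the passage from large samples to N fails for singular continuous $F$.

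The closest earlier results are Theorem 1, its continuous version in the same paper, and the posterior characterization of Dey, Erickson and Ramamoorthi (2003). Each discards the positions of all observations above the threshold. Related characterizations through the sampling law are due to Gnedin and Pitman (2005) and Dempsey and McCullagh (2017). Postulates for other priors are treated by Bacallado, Battiston, Favaro and Trippa (2017) and reviewed by Fortini and Petrone (2025). Dawid (1973) and O'Hagan (1979) study observations whose influence disappears as they tend to infinity, whereas C$(n,k)$ asks for exact insensitivity.

Section 2 shows that, for an arbitrary prior, N follows from the conditions C$(n,n-1)$. Section 3 treats discrete $F$ and Section 4 continuous $F$.

## 2. Result in the general case

For $x>0$ let $A_x$ be the restriction of the measure $F$ to $(0,x)$, and put

$$W_x=F[x,\infty),\qquad B_x=F(\,\cdot\cap[x,\infty))/W_x,\qquad V_x=B_x\{x\}.$$

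Note that $W_x$ is a function of $A_x$. Let $P_x$ and $E_x$ refer to the law of $F$ given $X_1=x$. In this section "almost every $x$" refers to the law of $X_1$. For almost every $x$ we have $W_x>0$, $P_x$-a.s. We take $0^0=1$.

DEFINITION 2. A prior is *neutral at the observations* if $A_x$ and $B_x$ are independent under $P_x$ for almost every $x$.

LEMMA 1. *Suppose* C$(n,n-1)$ *holds for all $n\ge2$. Let $H=F(s_1)\cdots F(s_j)$ with all $s_i\le t$. Then on $\{t<X_{(n-1)}\}$, $E[H\mid X_1,\dots,X_n]$ is a.s. a function of $X_{(1)},\dots,X_{(n-1)}$.*

PROOF. We use induction on $j$, for all $n$ at once. The case $j=0$ is trivial. Writing $H=H'F(s_j)$, we have

$$E[H\mid X_1,\dots,X_n]=E\big[I(X_{n+1}\le s_j)\,E[H'\mid X_1,\dots,X_{n+1}]\bigm|X_1,\dots,X_n\big].$$

If $X_{n+1}\le s_j\le t<X_{(n-1)}$, adding $X_{n+1}$ leaves the two largest observations unchanged. By induction the inner expectation is then $\psi(X_{(1)},\dots,X_{(n-1)},X_{n+1})$ for some $\psi$. It is integrated against the predictive law restricted to $(0,s_j]$. That restriction is determined by $\hat S_n(s)$ for $s=s_j$ and rational $s<s_j$, and these are functions of $X_{(1)},\dots,X_{(n-1)}$ on the event in question. □

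LEMMA 2. *Under the hypothesis of Lemma 1, for almost every $x$, all integers $a\ge0$ and all Borel sets $D$,*

$$E_x[V_x^aB_x(D)\mid A_x]=E_x[V_x^aB_x(D)].\tag{2}$$

PROOF. Take $n=a+2$. On $\{t<X_1=\dots=X_{n-1}\le X_n\}$, Lemma 1 gives $E[H\mid X_1,\dots,X_n]=\phi(X_1)$ for some $\phi$. Intersect this event with $\{X_n\in D\}$ and condition on $X_1$. For almost every $x>t$,

$$E_x[HW_x^{a+1}V_x^aB_x(D)]=\phi(x)\,E_x[W_x^{a+1}V_x^aB_x(D)].$$

Both sides are measures in $D$. Hence one null set serves for all $D$, all $a$ and all rational $t,s_1,\dots,s_j$. Put

$$c=E_x[W_x^{a+1}V_x^aB_x(D)]\big/E_x[W_x^{a+1}V_x^a],$$

with $0/0=0$. The identity for $D$ and for $(0,\infty)$ gives

$$E_x[HW_x^{a+1}V_x^a\{B_x(D)-c\}]=0.$$

The products $H$ with rational $s_i<x$ are closed under multiplication and generate $\sigma(A_x)$. Since $W_x$ is a positive function of $A_x$, we obtain

$$E_x[V_x^aB_x(D)\mid A_x]=c\,E_x[V_x^a\mid A_x].$$

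For $D=\{x\}$ the left side is $E_x[V_x^{a+1}\mid A_x]$. Induction from $a=0$ shows that every $E_x[V_x^a\mid A_x]$ is constant, and (2) follows. □

If $F$ has no atoms, (2) only says that the conditional *mean* of $B_x$ is free of $A_x$. We show that it nevertheless implies independence. The reason is similar to that for which a resolvent identity forces the Markov property [Ethier and Kurtz (1986), Theorem 4.4.1]. Our proof uses the classical connection between records and hazards [Shorrock (1972)].

Given $F$, draw $R_1$ from $F$ and, successively, $R_{k+1}$ from $B_{R_k}$. We call $(R_k)$ the *record sequence*; ties are allowed. Let $\Lambda(dx)=F(dx)/W_x$ be the hazard measure. Given $F$, the law of $(R_1,\dots,R_k)$ is

$$\Lambda(dx_1)\cdots\Lambda(dx_{k-1})F(dx_k),\qquad x_1\le\dots\le x_k.\tag{3}$$

We use the fact that $S$ is the product integral of $1-d\Lambda$ [Gill and Johansen (1990)]. In particular $S(t)\le e^{-\Lambda(0,t]}$.

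LEMMA 3. *The law of the record sequence determines the prior.*

PROOF. Fix $t$. For $D\subset\{x_1\le\dots\le x_k\le t\}$, (3) gives

$$P\big((R_1,\dots,R_k)\in D,\ R_{k+1}>t\big)=E[S(t)\Lambda^{\otimes k}(D)].$$

A symmetric measure on $(0,t]^k$ is determined by its restriction to weakly increasing tuples. We therefore know all mixed moments of the variables $\Lambda(0,s]$, $s\le t$, under the finite measure $S(t)\,d\mu$.

Under this measure $e^{\Lambda(0,t]}$ has integral at most one, so the moments determine the joint laws. By the product integral formula they determine $E[S(s_1)\cdots S(s_j)S(t)]$ for all $s_i\le t$. As $t$ varies, these are all the mixed moments of the bounded process $S$. □

LEMMA 4. *A prior satisfying the conclusion of Lemma 2 is neutral at the observations.*

PROOF. Write $\kappa_a(x,D)$ for the right side of (2). Let $\Psi\ge0$ be a bounded function of $(R_1,\dots,R_k,A_{R_k})$ that vanishes unless exactly $a$ of $R_1,\dots,R_{k-1}$ equal $R_k$.

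Put $x_k=x$ in (3). The $a$ tied coordinates contribute $V_x^a$. The remaining ones are integrated against $\Lambda$ on $(0,x)$, which is a function of $A_x$. Hence, for some $\Psi^*\ge0$ not depending on $D$,

$$
\begin{aligned}
E[\Psi I(R_{k+1}\in D)]&=\int E_x[\Psi^*(x,A_x)V_x^aB_x(D)]\,P(X_1\in dx)\\
&=\int E_x[\Psi^*(x,A_x)]\,\kappa_a(x,D)\,P(X_1\in dx).
\end{aligned}
$$

Compare this with the case $D=(0,\infty)$. The law of $R_{k+1}$ given $(R_1,\dots,R_k,A_{R_k})$ is $\kappa_a(R_k,\cdot)$, normalized, where $a$ is the number of ties. It depends only on $R_1,\dots,R_k$. Since $A_{R_1}$ is a function of $(R_1,A_{R_k})$, the sequence $(R_2,R_3,\dots)$ is independent of $A_{R_1}$ given $R_1$.

Given $R_1=x$ and $A_x$, this sequence is the record sequence of the prior $P_x(B_x\in\cdot\mid A_x)$. Given only $R_1=x$, it is the record sequence of $P_x(B_x\in\cdot)$. By Lemma 3 these two priors coincide a.s. □

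THEOREM 2. *For any prior the following are equivalent:*

(i) C$(n,n-1)$ *holds for all $n\ge2$;*

(ii) *the prior is neutral at the observations;*

(iii) N *holds.*

PROOF. Lemmas 2 and 4 show that (i) implies (ii), and (iii) plainly implies (i). Assume (ii), fix $1\le m\le n$, and consider the event

$$\{X_1>t;\ \ X_2,\dots,X_m\ge X_1;\ \ X_{m+1},\dots,X_n\le t\}.$$

Given $X_1=x$, the joint law of $A_x,B_x,X_2,\dots,X_n$ on this event is

$$\Big\{P_x(dA_x)\,W_x^{m-1}\prod_{i>m}A_x(dx_i)\Big\}\Big\{P_x(dB_x)\prod_{i=2}^mB_x(dx_i)\Big\}.$$

So the posterior law of $A_x$ does not involve $X_2,\dots,X_m$. Neither does $\hat S_n(t)$, because $S(t)=1-A_x(0,t]$. Permutations of the event cover all samples with exactly $m$ observations above $t$, and exchangeability gives N. □

EXAMPLE 2. Let $F$ have hazard $1/2$ at the epochs of a renewal process with spacings uniform on $\{1,2\}$, and hazard zero elsewhere. Alternatively, let $S(t)=\exp\{-\int_0^tJ(s)\,ds\}$, where $J$ is a stationary irreducible Markov chain on $\{0,1\}$.

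An observation at $x$ reveals a renewal at $x$, or that $J(x)=1$. The rest of its likelihood is a function of $A_x$. Both priors are therefore neutral at the observations. Their hazard increments are dependent, so neither is neutral to the right. The same mechanism produces Cox processes that are renewal processes [Kingman (1964)].

## 3. Result in the discrete case

We use Müntz's theorem in the following form [Borwein and Erdélyi (1995), Chapter 4]. For a set $\mathcal B$ of positive integers, the powers $u^b$, $b\in\mathcal B$, span a uniformly dense subspace of the continuous functions on $[0,1]$ vanishing at zero if and only if $\sum_{b\in\mathcal B}1/b=\infty$.

LEMMA 5. *Suppose $F$ is a.s. purely atomic,* (1) *holds, and* C$(n,k_n)$ *holds for all $n\ge2$. Then* C$(n,n-1)$ *holds for all $n\ge2$.*

PROOF. Fix $n$ and $t$. Let $E_{\mathbf x}$ denote expectation given $(X_1,\dots,X_{n-1})=\mathbf x$, and suppose that $x=\max_i x_i$ exceeds $t$. Put $p=F\{x\}$. For almost every $\mathbf x$, $p$ is a.s. positive, because every observation is an atom of $F$.

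Let $\mathcal B=\{b\ge1:k_{n+b}\ge n-1\}$. By (1), $\sum_{b\in\mathcal B}1/b=\infty$. For $b\in\mathcal B$, extend the sample $\mathbf x$ by $b$ observations equal to $x$ and one in a Borel set $D\subset[x,\infty)$. Condition C$(n+b,k_{n+b})$ applies, and the order statistics it retains are determined by $\mathbf x$. Thus, for almost every $\mathbf x$, all $b\in\mathcal B$ and all such $D$,

$$E_{\mathbf x}[S(t)p^bF(D)]=\phi_b(\mathbf x)\,E_{\mathbf x}[p^bF(D)].$$

It follows that

$$\Delta(b)=E_{\mathbf x}[S(t)p^bF(D)]\,E_{\mathbf x}[p^bW_x]-E_{\mathbf x}[S(t)p^bW_x]\,E_{\mathbf x}[p^bF(D)]$$

vanishes on $\mathcal B$. Write each product as one expectation over two independent copies $F,F'$, and take the image under $pp'$. This gives a finite signed measure $\sigma$ on $(0,1]$ with

$$\Delta(b)=\int u^b\,\sigma(du),\qquad b=0,1,\dots.$$

By Müntz's theorem $\sigma=0$, so $\Delta(0)=0$. Hence $E_{\mathbf x}[S(t)F(D)]=\phi(\mathbf x)E_{\mathbf x}[F(D)]$, where $\phi(\mathbf x)=E_{\mathbf x}[S(t)W_x]/E_{\mathbf x}[W_x]$. This says that $\hat S_n(t)=\phi(X_1,\dots,X_{n-1})$ on $\{t<\max_{i<n}X_i\le X_n\}$. Exchangeability gives C$(n,n-1)$. □

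For the converse we need a perturbation that the postulate cannot detect. Let $T=\{(u,v):u,v>0,\ u+v<1\}$.

LEMMA 6. *Let $k\ge1$, and let $\mathcal M$ be a set of positive integers with $\sum_{d\in\mathcal M}1/d<\infty$. There is a bounded measurable $\gamma$, zero outside $T$ but not zero a.e., such that for integers $i,j\ge0$,*

$$\iint u^iv^j\gamma(u,v)\,du\,dv=0\qquad\text{if }i\le k\text{ or }i+j\in\mathcal M.\tag{4}$$

PROOF. The powers $s^{d+1}$, $d\in\mathcal M$, do not span a dense subspace of $L^1(0,1)$, since otherwise their primitives would contradict Müntz's theorem. So some nonzero $g\in L^\infty(0,1)$ is orthogonal to all of them. By Müntz's theorem again, $\int s^{d_0+1}g(s)\,ds\ne0$ for some $d_0>k$.

Let $\gamma_0(u,v)=g(u+v)$ on $T$, and zero elsewhere. Its $(i,j)$ moment is

$$\frac{i!\,j!}{(i+j+1)!}\int_0^1s^{i+j+1}g(s)\,ds.$$

The operator $Q_l\eta(u,v)=\eta(u,v)-2^{l+1}\eta(2u,v)$ preserves the class of bounded functions vanishing outside $T$. It multiplies the $(i,j)$ moment by $1-2^{l-i}$. Therefore $\gamma=Q_0Q_1\cdots Q_k\gamma_0$ satisfies (4), and its $(d_0,0)$ moment is not zero. □

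THEOREM 3. *Let $0\le k_n\le n-1$ be integers, $n\ge2$. The following are equivalent:*

(i) *condition* (1) *holds;*

(ii) *every prior on purely atomic distributions that satisfies* C$(n,k_n)$ *for all $n$ satisfies* N;

(iii) *the positive priors on $\{1,2,\dots\}$ that satisfy* C$(n,k_n)$ *for all $n$ are exactly the positive neutral to the right priors.*

PROOF. Lemma 5 and Theorem 2 show that (i) implies (ii).

Assume (ii), and let $\mu$ be a positive prior satisfying the conditions. By Theorem 2, $A_j$ and $B_j$ are independent under $P_j$ for every cell $j$. The density of $\mu$ with respect to $P_j$ is proportional to $W_j^{-1}V_j^{-1}$, a function of $A_j$ times a function of $B_j$. So they are also independent under $\mu$. In particular $V_j$ is independent of $(V_1,\dots,V_{j-1})$. Since $S(j)=\prod_{i\le j}(1-V_i)$, the prior is neutral to the right. The reverse inclusion in (iii) follows from Theorem 1.

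Finally suppose that (1) fails for some $k$. Apply Lemma 6 with

$$\mathcal M=\bigcup_{n:\,k_n\ge k}\{n-1,n,n+1\}.$$

For small $\varepsilon\ge0$, define a positive prior $\mu_\varepsilon$ on the cell masses $p_j=F\{j\}$ as follows. Let $(p_1,p_2)$ have density $2+\varepsilon\gamma$ on $T$, and put $p_j=2^{2-j}(1-p_1-p_2)$ for $j\ge3$. Under $\mu_0$, $V_1$ and $V_2$ are independent beta variables and the other $V_j$ equal $1/2$. So $\mu_0$ is neutral to the right.

We check C$(n,k_n)$ for $\mu_\varepsilon$. Let $k_n\ge1$ and $t<X_{(k_n)}$. If $t<1$, then $\hat S_n(t)=1$. If $X_{(n-1)}\ge3$, the value of $X_{(n)}$ changes the likelihood only by a constant factor. The remaining case is $1\le t<2=X_{(n-1)}$.

In that case $S(t)=1-p_1$, and the number $a$ of ones in the sample is less than $k_n$. The likelihood is proportional to

$$p_1^ap_2^{n-a}\qquad\text{or}\qquad p_1^ap_2^{n-1-a}(1-p_1-p_2).$$

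Thus $\hat S_n(t)$ involves only moments $E[p_1^ip_2^j]$ with $i\le a+2$ and $|i+j-n|\le1$. If $k_n\ge k$, then $i+j\in\mathcal M$. If $k_n<k$, then $i\le k$. By (4), $\hat S_n(t)$ is the same under $\mu_\varepsilon$ as under $\mu_0$, so it does not depend on $X_{(n)}$.

It remains to show that $\mu_\varepsilon$ is not neutral to the right for $\varepsilon>0$. Under a positive neutral to the right prior, $p_2=(1-p_1)V_2$ has independent factors, so

$$\frac{E[(1-p_1)p_2^b]}{E[p_2^b]}=\frac{E[(1-p_1)^{b+1}]}{E[(1-p_1)^b]},\qquad b\ge0.$$

The moments $E[p_1^ip_2^j]$ with $i\le1$ then determine the law of $p_1$, and next that of $V_2$. These moments agree under $\mu_\varepsilon$ and $\mu_0$. Neutrality would force $\mu_\varepsilon=\mu_0$, contrary to $\gamma\ne0$. Hence (iii) fails. □

REMARK 1. For positive priors it is therefore enough to ignore the largest observation at prime sample sizes, with $k_n$ tending to infinity arbitrarily slowly along the primes. It is not enough to impose C$(n,n-1)$ at all square $n$ together with C$(n,k)$, for a fixed $k$, at all $n>k$. By Example 2, positivity cannot be dropped from (iii).

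## 4. Result in the continuous case

We now suppose, unless stated otherwise, that $F$ a.s. has a Lebesgue density. "Almost every" refers to Lebesgue measure. We use the version

$$f(x)=\lim_{j\to\infty}j\{F(x)-F(x-1/j)\},$$

set to zero where there is no finite limit. It is jointly measurable, and $f(x)$ is measurable with respect to $\mathcal A_x=\sigma(A_x)$. Put $J(x)=I(f(x)>0)$. The joint density of $n$ observations is $q_n(x_1,\dots,x_n)=E\prod_if(x_i)$, which is finite a.e.

There are no ties, so the argument of Lemma 5 is unavailable. Instead we remove observations one at a time from the left. Say that I$(r)$ holds if, for every rational $s$ and almost all $x_1<\dots<x_r<s$, there is a number $\kappa\in[0,1]$ with

$$E\big[f(x_1)\cdots f(x_r)\{S(s)-\kappa S(x_r)\}\bigm|\mathcal A_{x_1}\big]=0.\tag{5}$$

LEMMA 7. *If $r\ge1$ and* C$(n,1)$ *holds for all $n>r$, then* I$(r)$ *holds.*

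PROOF. Under C$(n,1)$, the predictive distribution function at rational points below the smallest observation does not involve the largest. Differentiating along dyadic intervals gives a measurable $\phi_n$ with

$$q_{n+1}(u,x_1,\dots,x_n)=\phi_n(u,x_1,\dots,x_{n-1})\,q_n(x_1,\dots,x_n)$$

for almost all $u<x_1<\dots<x_n$. Apply this for $n=r+j,\dots,r+1$. With $\mathbf x=(x_1,\dots,x_r)$, we obtain

$$q_{r+j+1}(u_1,\dots,u_j,\mathbf x,y)=\psi_j(u_1,\dots,u_j,\mathbf x)\,q_{r+1}(\mathbf x,y)$$

a.e. on $\max_iu_i<x_1<\dots<x_r<y$. By symmetry the $u_i$ need not be ordered.

Integrate over $u_i\le s_i$, for rational $s_i<x_1$, and over $y>z$. With $H=\prod_iF(s_i)$ and $\pi=\prod_if(x_i)$, this gives

$$E[H\pi S(z)]=\psi_H(\mathbf x)\,E[\pi S(z)],\qquad z\ge x_r.$$

If $E[\pi S(x_r)]=0$, then (5) is trivial. Otherwise take $\kappa=E[\pi S(s)]/E[\pi S(x_r)]$. Then $E[H\pi\{S(s)-\kappa S(x_r)\}]=0$ for all these $H$, which proves (5). □

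LEMMA 8. *For $r\ge2$,* I$(r)$ *implies* I$(r-1)$.

PROOF. Fix $s$. Almost every $x_2<\dots<x_r<s$ has three properties. The product $\pi=f(x_2)\cdots f(x_r)$ is integrable, (5) holds for almost all $x_1<x_2$, and

$$\frac1\delta\int_{x_2-\delta}^{x_2}E|J(u)-J(x_2)|\,du\to0\qquad(\delta\downarrow0).$$

The last property follows from Lebesgue's differentiation theorem for each path, Fubini's theorem and bounded convergence.

We can therefore choose $u_j\uparrow x_2$ such that $J(u_j)\to J(x_2)$ in probability and (5) holds at $x_1=u_j$, with constants $\kappa_j$. Passing to a subsequence, assume $\kappa_j\to\kappa$. The factor $f(u_j)$ is $\mathcal A_{u_j}$-measurable and can be cancelled where it is positive. So

$$J(u_j)\,E\big[\pi\{S(s)-\kappa_jS(x_r)\}\bigm|\mathcal A_{u_j}\big]=0.$$

The $\sigma$-fields $\mathcal A_{u_j}$ increase to $\mathcal A_{x_2}$. Martingale convergence in $L^1$ gives

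$$J(x_2)\,E\big[\pi\{S(s)-\kappa S(x_r)\}\bigm|\mathcal A_{x_2}\big]=0.$$

Since $J(x_2)$ is $\mathcal A_{x_2}$-measurable and $J(x_2)\pi=\pi$, this is I$(r-1)$. □

THEOREM 4. *Suppose $F$ a.s. has a density and* C$(n,1)$ *holds for all sufficiently large $n$. Then* N *holds, and there is a nonrandom function $c$ such that a.s.*

$$S(t)=\exp\Big\{-\int_0^tc(x)I(f(x)>0)\,dx\Big\},\qquad t>0.\tag{6}$$

*In particular, if $f$ is a.s. positive almost everywhere, the prior is a point mass.*

PROOF. Lemmas 7 and 8 give I$(1)$. So for almost every $x$ and all rational $s>x$ there is a constant $\kappa_s$ with

$$E[S(s)\mid\mathcal A_x]=\kappa_sS(x)\qquad\text{on }\{f(x)>0\}.\tag{7}$$

The law $P_x$ has density $f(x)/Ef(x)$ with respect to $\mu$, and this density is $\mathcal A_x$-measurable. Hence $E_x[B_x(s,\infty)\mid A_x]=\kappa_s$. As $V_x=0$, this gives (2). Lemma 4 and Theorem 2 now give N.

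For almost every $x$, the nonnegative quotients $\{S(x)-S(s)\}/(s-x)$ converge a.s. to $f(x)$ as $s\downarrow x$, and their means converge to $Ef(x)<\infty$. They therefore converge in $L^1$, and so do their conditional expectations given $\mathcal A_x$. By (7), on $\{f(x)>0\}$ the variable $f(x)$ is a limit of constant multiples of $S(x)$. Thus

$$f(x)=c(x)S(x)J(x)\quad\text{a.s.},\qquad c(x)=Ef(x)/E[S(x)J(x)],$$

with $0/0=0$. By Fubini's theorem, a.s. this holds for almost every $x$. Integrating the hazard rate gives (6). □

COROLLARY 1. *Suppose $F$ is a.s. purely atomic, or a.s. has a density. Fix $d\ge1$. If, for all $n$ and $t$, $\hat S_n(t)$ uses the observations above $t$ only through their number and the $d$ smallest, then the same is true with $d=1$.*

PROOF. The hypothesis gives C$(n,n-d)$ for all $n>d$. Apply Theorem 3 or Theorem 4. □

We next bound the effect of the largest observation at a single sample size. Suppose $f$ is a.s. positive almost everywhere. For $t<x_1<\dots<x_{n-1}<y$, the predictive hazard rate at $t$ given the sample $(\mathbf x,y)$ is

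$$h(t\mid\mathbf x,y)=\frac{E[f(t)\pi f(y)]}{E[S(t)\pi f(y)]},\qquad\pi=\prod_{i<n}f(x_i).$$

Let $\rho_n$ be the essential supremum of $h(t\mid\mathbf x,y)/h(t\mid\mathbf x,y')$ over $t<x_1<\dots<x_{n-1}<\min(y,y')$. Condition C$(n,1)$ requires $\rho_n=1$.

THEOREM 5. *Let $n\ge2$. Suppose $f$ is a.s. positive almost everywhere and $x\mapsto E[f(x)^{n+1}]$ is locally integrable on $(0,\infty)$. Then*

$$\rho_n\ \ge\ \operatorname*{ess\,sup}_{x>0}\ \frac{E[f(x)^{n+1}]\;E[f(x)^{n-1}S(x)^2]}{\{E[f(x)^nS(x)]\}^2}.\tag{8}$$

*The right side exceeds one unless the prior is a point mass. There are nondegenerate priors for which equality holds for every $n$.*

PROOF. We may assume $\rho_n<\infty$. Clear the denominators in $h(t\mid\mathbf x,y)\le\rho_nh(t\mid\mathbf x,y')$ and integrate over $y'>x_{n-1}$. For almost all ordered tuples $(t,\mathbf x,y)$,

$$E[f(t)\pi f(y)]\;E[S(t)\pi S(x_{n-1})]\le\rho_n\,E[f(t)\pi S(x_{n-1})]\;E[S(t)\pi f(y)].\tag{9}$$

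The map $u\mapsto f(u)$ into $L^{n+1}(\mu)$ is locally Bochner integrable, so almost every $x$ is a Lebesgue point of it. Ordered tuples occupy a fixed fraction of each cube $(x-\delta,x+\delta)^{n+1}$. We can therefore choose tuples satisfying (9) and tending to $(x,\dots,x)$, along which all $n+1$ values of $f$ tend to $f(x)$ in $L^{n+1}(\mu)$. The values of $S$ converge boundedly to $S(x)$. Hölder's inequality allows passage to the limit in (9), which gives (8).

The ratio in (8) is one plus the squared coefficient of variation of $f(x)/S(x)$ under the law proportional to $f(x)^{n-1}S(x)^2\,d\mu$. For almost every $x$ this law is equivalent to $\mu$. If the ratio is one a.e., the hazard rate is nonrandom, and so is $F$.

For equality, let $\theta$ have any nondegenerate law on $(0,1)$. Take $f(x)=\theta$ for $x\le1$ and $f(x)=(1-\theta)e^{1-x}$ for $x>1$. Moving the largest observation matters only if $x_{n-1}<1$ and the move crosses $1$. The two predictive hazards are then $\theta_i/(1-t\theta_i)$, $i=1,2$, where

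$$\theta_1=\frac{E[\theta^{n+1}]}{E[\theta^n]}\ \ge\ \theta_2=\frac{E[\theta^n(1-\theta)]}{E[\theta^{n-1}(1-\theta)]}.$$

The ratio of the first hazard to the second increases with $t<1$. Hence

$$\rho_n=\frac{\theta_1(1-\theta_2)}{\theta_2(1-\theta_1)}=\frac{E[\theta^{n+1}]\;E[\theta^{n-1}(1-\theta)^2]}{\{E[\theta^n(1-\theta)]\}^2}.$$

This is the limit of the ratio in (8) as $x\uparrow1$. □

Our last example shows that continuity of $F$ cannot replace the existence of a density in the first assertion of Theorem 4 or in Corollary 1. It borrows the interpolation idea of Shamir (1979).

EXAMPLE 3. Fix $r\ge2$. Let $\theta$ be a polynomial of degree at most $r-1$ with independent standard normal coefficients. Choose a Borel injection $\psi:(0,1)\times\mathbb R\to(0,\infty)$ that sends the regions $y\le0$, $0<y\le1$ and $y>1$ into $(0,1)$, $(1,2)$ and $(2,3)$, respectively. Given $\theta$, let $F$ be the law of $\psi(U,\theta(U))$, with $U$ uniform on $(0,1)$.

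Then $F$ is continuous, and any $r$ observations a.s. determine it. So C$(n,n-1)$ holds for every $n>r$, and the dependence hypothesis of Corollary 1 holds with $d=r$. We show that C$(r,1)$ fails, and with it N.

The $r$ points $(u_i,y_i)=\psi^{-1}(X_i)$ have an a.e. positive joint density. Also, $1-\hat S_r(1)$ is the length of the subset of $(0,1)$ on which their interpolating polynomial is nonpositive. Fix the first $r-1$ points with $0<y_i\le1$, and let $y_r>1$. All observations then exceed $1$, and $X_r$ is the largest. The length is continuous in $(u_r,y_r)$ for $u_r\notin\{u_1,\dots,u_{r-1}\}$. Under C$(r,1)$ it would therefore be constant, for almost every choice of the fixed points.

Put $\omega(u)=\prod_{i<r}(u-u_i)$, and let $\beta$ be the length of $\{u\in(0,1):\omega(u)<0\}$. As $y_r\to\infty$, the interpolating polynomial divided by $y_r$ tends to $\omega/\omega(u_r)$. So the length tends to $\beta$ if $\omega(u_r)>0$, and to $1-\beta$ if $\omega(u_r)<0$. Both signs occur, and $\beta\ne1/2$ for almost all $u_1,\dots,u_{r-1}$. This is a contradiction.

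## REFERENCES

BACALLADO, S., BATTISTON, M., FAVARO, S. and TRIPPA, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.* **32** 487–500.

BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities.* Springer, New York.

DAWID, A. P. (1973). Posterior expectations for large observations. *Biometrika* **60** 664–667.

DEMPSEY, W. and MCCULLAGH, P. (2017). Exchangeable Markov survival processes and weak continuity of predictive distributions. *Electron. J. Statist.* **11** 5406–5451.

DEY, J., ERICKSON, R. V. and RAMAMOORTHI, R. V. (2003). Some aspects of neutral to right priors. *Internat. Statist. Rev.* **71** 383–401.

DOKSUM, K. A. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

ETHIER, S. N. and KURTZ, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley, New York.

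FORTINI, S. and PETRONE, S. (2025). Exchangeability, prediction and predictive modeling in Bayesian statistics. *Statist. Sci.* **40** 40–67.

GILL, R. D. and JOHANSEN, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18** 1501–1555.

GNEDIN, A. and PITMAN, J. (2005). Regenerative composition structures. *Ann. Probab.* **33** 445–479.

KINGMAN, J. F. C. (1964). On doubly stochastic Poisson processes. *Proc. Cambridge Philos. Soc.* **60** 923–930.

O'HAGAN, A. (1979). On outlier rejection phenomena in Bayes inference. *J. Roy. Statist. Soc. Ser. B* **41** 358–367.

SHAMIR, A. (1979). How to share a secret. *Comm. ACM* **22** 612–613.

SHORROCK, R. W. (1972). On record values and record times. *J. Appl. Probab.* **9** 316–326.

WALKER, S. and MULIERE, P. (1999). A characterization of a neutral to the right prior via an extension of Johnson's sufficientness postulate. *Ann. Statist.* **27** 589–599.

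ZABELL, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* **10** 1091–1099.
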